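\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\adm}{K_{\varphi}^{\,\ell}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\cof}{cof}

\title{Specialization of Moore--Penrose inverses over fields of rational
functions: a short proof by bordered minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

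\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a nonzero polynomial matrix in several parameters over a Moore--Penrose
field. J.~Sendra proved that, among the parameter values fixed by the involution,
the pseudoinverse $A^{\dagger}$ fails to specialize exactly where the rank of $A$
drops, and that these values are the zeros of the sum of the norms of the maximal
minors. Her proof goes through a determinantal representation of $A^{\dagger}$. We
give a proof that needs no representation beforehand. The Penrose conditions place
$A^{\dagger}$ in one corner of a block matrix that has the rank of $A$ and whose
other blocks are polynomial. One vanishing minor of that matrix shows that an entry
of $A^{\dagger}$ has no pole where the rank is preserved, and one rank inequality
gives the converse. The same device then yields the determinantal representation
and Sendra's degree bounds.

\medskip\noindent
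\emph{Keywords:} Moore--Penrose inverse, rational function field, specialization,
bordered minor, degree bound. \emph{MSC 2020:} 15A09, 15A03, 15A15.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The inverse of a nonsingular polynomial matrix can be evaluated wherever the
determinant is nonzero. For a rectangular or singular matrix $A$ one would like an
equally plain rule for the Moore--Penrose inverse $A^{\dagger}$. Such a rule is the
main result of Sendra \cite[Cor.~18]{Sendra2026}. Over a Moore--Penrose field, and
at parameter values fixed by the involution, evaluation is possible if and only if
it preserves the rank of $A$.

The two implications are of unequal difficulty. That a drop in rank forces a pole
is a matter of counting dimensions. The work lies in showing that there are no
other poles, because the Penrose conditions define $A^{\dagger}$ only implicitly
and do not display its denominators. This paper shortens that work to the expansion
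of one determinant along its corner entry.

\subsection{Background}

Over $\R$ and $\C$, the link between constant rank and continuity of the
pseudoinverse goes back to Penrose \cite{Penrose1955} and Stewart
\cite{Stewart1969}. Sontag \cite{Sontag1980} related constant rank to generalized
inverses without poles. Moore--Penrose fields, and a sufficient condition for
specialization over them, are due to Sendra and Sendra \cite{SendraSendra2017}.

The usual way to exclude poles is to establish a formula for $A^{\dagger}$ and then
inspect its denominator. In \cite{Sendra2026} the formula is the determinantal one
of Bapat, Bhaskara Rao and Prasad \cite{BBP1990}; see also \cite{PrasadBapat1992}.
It is extended to an involution in three stages: an adjugate identity obtained from
Cramer's rule and Cauchy--Binet, the case of full rank, and a passage to arbitrary
rank through a factorization and the product rule for adjugates
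\cite[Lem.~15, Prop.~16]{Sendra2026}. The converse is proved there with the trace
of an idempotent, which requires knowing that the characteristic is zero.

Two classical formulas can serve the same purpose. Decell's formula
\cite{Decell1965}, recently used in this way for real matrices by Saigo
\cite[\S3.2]{Saigo2026}, rests on the Cayley--Hamilton theorem or on singular
values. Its denominator is a coefficient of a characteristic polynomial, which must
then be related to the rank. The full-rank factorization formula
\cite[Ch.~1]{BenIsraelGreville2003} must be checked against the Penrose conditions,
and it calls for factors that are defined and keep their rank at the given point.

\subsection{Contributions}

We prove \cite[Cor.~18]{Sendra2026} in its full generality without establishing
any such formula first. If $X=A^{\dagger}$, then
\begin{equation}
\label{eq:block}
  \begin{pmatrix}A^{*}AA^{*}&A^{*}\\ A^{*}&X\end{pmatrix}
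  =\begin{pmatrix}A^{*}A\\ I_n\end{pmatrix}X
   \begin{pmatrix}AA^{*}&I_m\end{pmatrix},
\end{equation}
so all minors of order $1+\rank A$ of the left side vanish. Those that meet the
block $X$ in a single entry are linear equations for that entry, and at a point of
unchanged rank we can pick one whose leading coefficient is nonzero. The proof uses
the description of rank by minors and the elementary rank inequalities. It does not
use Cauchy--Binet, adjugates, characteristic polynomials, full-rank factorizations
or the characteristic of the field.

The results themselves belong to \cite{Sendra2026}, and over $\C$ the rank of the
block matrix is known (Remark~\ref{rem:attribution}). Our contribution is the short
path from the Penrose conditions, through \eqref{eq:block}, to specialization.

Section~\ref{sec:theory} fixes the setting and checks \eqref{eq:block}.
Section~\ref{sec:excep} proves the main theorem. Section~\ref{sec:degrees}, on
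which that theorem does not depend, recovers the determinantal representation and
the degree bounds.

\section{The Penrose conditions and a block matrix}
\label{sec:theory}

\subsection{Notation}

Consider a field with an automorphism $\varphi$ such that $\varphi^{2}=\mathrm{id}$,
and put $A^{*}=\varphi(A)^{\mathsf T}$. For an $m\times n$ matrix $A$, the Penrose
conditions
\begin{equation}
\label{eq:penrose}
  AXA=A,\qquad XAX=X,\qquad (AX)^{*}=AX,\qquad (XA)^{*}=XA
\end{equation}
have at most one solution $X$, written $A^{\dagger}$. The submatrix with row set
$I$ and column set $J$ is $A[I,J]$, and a colon stands for all rows or all columns.
If $A$ has rank $r\ge1$, its \emph{maximal minors} are those of order $r$, and
\[
  S(A)=\sum_{|I|=|J|=r}\varphi\bigl(\det A[I,J]\bigr)\det A[I,J].
\]

\subsection{Moore--Penrose fields and specialization}
\label{ssec:fields}

A field with involution $(K,\varphi)$ is a \emph{Moore--Penrose field} when
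\eqref{eq:penrose} is solvable for all matrices over $K$. Fix such a field, let
$P=K[u_1,\dots,u_\ell]$ and $F=K(u_1,\dots,u_\ell)$, and extend $\varphi$ to $F$ by
fixing the variables. Then $F$ is also a Moore--Penrose field
\cite[Thm.~12]{SendraSendra2017}. We need this only in order to speak of
pseudoinverses over $F$, and Remark~\ref{rem:existence} recalls a proof.

For a matrix $M$ over $F$, let $\den(M)$ be the least common multiple of the
reduced denominators of its entries, and let $\num(M)=\den(M)M$. Degrees are total
degrees, and the degree of a polynomial matrix is the largest degree of an entry.

Let $K_\varphi$ be the subfield of $K$ fixed by $\varphi$. The points
$\alpha\in\adm$ are called \emph{admissible}. A rational function is
\emph{regular} at $\alpha$ if it can be written as $p/q$ with $p,q\in P$ and
$q(\alpha)\ne0$. A matrix $M$ is regular at $\alpha$ if all its entries are, which
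by unique factorization means $\den(M)(\alpha)\neq0$.

The functions regular at $\alpha$ form a ring, and evaluation at $\alpha$ is a
homomorphism from that ring to $K$. Evaluation never raises the rank of a matrix,
since a zero minor stays zero. At an admissible point it also commutes with
$\varphi$, so that $M^{*}(\alpha)=M(\alpha)^{*}$.

\begin{definition}[{\cite[Def.~4]{Sendra2026}}]
The \emph{exceptional set} $\mathcal E(A)$ of $A\in F^{m\times n}$ consists of the
points that are not admissible and of the zeros of $\den(A)\den(A^{\dagger})$.
\end{definition}

\subsection{The block matrix}

\begin{lemma}[two ranks]
\label{lem:ranks}
Over any field with involution, let $A$ have rank $r$ and let $X=A^{\dagger}$
exist.
\begin{enumerate}
\item[\textup{(a)}] The matrix $A^{*}AA^{*}$ has rank $r$. In particular,
  $A^{*}A=0$ only if $A=0$.
\item[\textup{(b)}] Identity \eqref{eq:block} holds, and its left side has rank at
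  most $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take adjoints in $(AX)A=A=A(XA)$. As $AX$ and $XA$ are self-adjoint, this gives
\begin{equation}
\label{eq:normal}
  A^{*}AX=A^{*}=XAA^{*}.
\end{equation}
The adjoint of \eqref{eq:normal} is $X^{*}A^{*}A=A=AA^{*}X^{*}$. Hence
$A=X^{*}(A^{*}AA^{*})X^{*}$, so each of $A$ and $A^{*}AA^{*}$ is a factor of the
other, and (a) follows. Multiplying out the right side of \eqref{eq:block} with
\eqref{eq:normal} gives the left side, whose rank is therefore at most
$\rank X=\rank(XAX)\le r$.
\end{proof}

\begin{remark}[attribution]
\label{rem:attribution}
Describing $A^{\dagger}$ by the rank of a block matrix is an idea of Fiedler and
Markham \cite{FiedlerMarkham1993}, continued by Gro{\ss} \cite{Gross1999}. Over
$\C$, the rank statement in (b) is a special case of a formula of Tian
\cite[Thm.~2.1]{Tian2000}. He deduces it from the representation
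$A^{\dagger}=A^{*}(A^{*}AA^{*})^{\dagger}A^{*}$, a form of Zlobec's formula
\cite{Zlobec1970}. Writing the block matrix as the product \eqref{eq:block} lets us
proceed in the opposite order: the rank comes first, and the equations for the
entries of $A^{\dagger}$ are read from it.
\end{remark}

\section{The exceptional set}
\label{sec:excep}

\begin{theorem}[specialization and rank]
\label{thm:main}
Let $(K,\varphi)$ be a Moore--Penrose field and let $\alpha\in\adm$. Suppose that
$A\in F^{m\times n}$ has rank $r\ge1$ and is regular at $\alpha$. The following are
equivalent:
\begin{enumerate}
\item[\textup{(i)}] $A^{\dagger}$ is regular at $\alpha$;
\item[\textup{(ii)}] $\rank A(\alpha)=r$;
\item[\textup{(iii)}] $S(A)(\alpha)\neq0$.
\end{enumerate}
When they hold, $A^{\dagger}(\alpha)=A(\alpha)^{\dagger}$.
\end{theorem}

\begin{proof}
Put $X=A^{\dagger}$.

(ii)$\Rightarrow$(i). By Lemma~\ref{lem:ranks}(a) for $A(\alpha)$, the matrix
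$A^{*}AA^{*}$ has an $r\times r$ submatrix $D$ with $\det D(\alpha)\ne0$. Let $x$
be any entry of $X$. In the left side of \eqref{eq:block}, border $D$ with the row
and the column through $x$. The resulting minor has order $r+1$, so
Lemma~\ref{lem:ranks}(b) gives
\begin{equation}
\label{eq:border}
  0=\det\begin{pmatrix}D&c\\ b&x\end{pmatrix}
   =x\det D+\det\begin{pmatrix}D&c\\ b&0\end{pmatrix},
\end{equation}
where $b$ and $c$ consist of entries of $A^{*}$. Since $D$, $b$ and $c$ are regular
at $\alpha$ and $\det D(\alpha)\neq0$, the entry $x$ is regular at $\alpha$.

(i)$\Rightarrow$(ii). The matrix $Q=I_n-XA$ is regular at $\alpha$, and
$\rank Q\le n-r$ because $AQ=0$. From $I_n=X(\alpha)A(\alpha)+Q(\alpha)$ we get
\[
  n\le\rank A(\alpha)+\rank Q(\alpha)\le\rank A(\alpha)+n-r .
\]
Thus $\rank A(\alpha)\ge r$, and evaluation cannot raise the rank.

(ii)$\Leftrightarrow$(iii). Let $v$ be the column of all minors of order $r$ of
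$A(\alpha)$. Then $S(A)(\alpha)=v^{*}v$, and by Lemma~\ref{lem:ranks}(a) for $v$
this is nonzero exactly when $v\neq0$.

Finally, under (i) we may evaluate \eqref{eq:penrose} at $\alpha$, and the result
says that $X(\alpha)=A(\alpha)^{\dagger}$.
\end{proof}

\begin{corollary}[the exceptional set; {\cite[Cor.~18]{Sendra2026}}]
\label{cor:excep}
Let $(K,\varphi)$ be a Moore--Penrose field and let $A\in P^{m\times n}$ have rank
$r\ge1$ and degree at most $\delta$. Then $S(A)$ is a polynomial of degree at most
$2r\delta$, and
\[
  \mathcal E(A)\cap\adm
  =\{\alpha\in\adm: S(A)(\alpha)=0\}
  =\{\alpha\in\adm:\rank A(\alpha)<r\}.
\]
\end{corollary}

\begin{proof}
A polynomial matrix is regular everywhere, and the three sets are those on which
(i), (iii) and (ii) fail. Each term of $S(A)$ is a product of two polynomials of
degree at most $r\delta$.
\end{proof}

This completes the proof of the main result. It is pointed out in
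\cite[\S3]{Sendra2026} that a denominator formed from chosen submatrices may vanish
although the rank does not drop, and for that reason a canonical denominator is
constructed there. The difficulty does not arise above, because $D$ is chosen after
$\alpha$.

\begin{example}[the minor depends on the point]
Over $\R(u)$ with the identity involution, take $A=(u\ \ 1-u)$ and
$s=S(A)=u^{2}+(1-u)^{2}$. The column $A^{*}AA^{*}$ has entries $us$ and $(1-u)s$,
and these are the two choices of $D$. For the first entry $x$ of $A^{\dagger}$,
equation \eqref{eq:border} reads respectively
\[
  x\,us-u^{2}=0
  \qquad\text{and}\qquad
  x\,(1-u)s-u(1-u)=0 .
\]
The leading coefficient of the first equation is nonzero at all real
$\alpha\neq0$, and that of the second at all real $\alpha\ne1$. Together they
cover $\R$.
\end{example}

\begin{remark}[what the proof uses]
The proof of (i)$\Leftrightarrow$(ii) uses the hypothesis on $K$ only through the
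existence of $A^{\dagger}$ and $A(\alpha)^{\dagger}$. Whenever these two matrices
exist, it is valid at admissible points over any field with involution, in any
characteristic. The step (i)$\Rightarrow$(ii) is the familiar semicontinuity
argument for two complementary ranks; compare \cite[Thm.~2.2]{ArroyoSimental2021}.
\end{remark}

\begin{remark}[uniqueness and existence over $F$]
\label{rem:existence}
For completeness we recall why $A^{\dagger}$ is well defined over $F$, a fact that
the statement of Corollary~\ref{cor:excep} presupposes. The arguments are standard
\cite{Penrose1955,BenIsraelGreville2003,SendraSendra2017}.

If $X$ and $X'$ both solve \eqref{eq:penrose}, then
$AX=(AX'AX)^{*}=AXAX'=AX'$. In the same way $XA=X'A$, and so $X=XAX=X'AX'=X'$.

For existence, let $v\neq0$ be a column over $P$. Let $\mu$ be the
lexicographically largest monomial occurring in $v$, and let $w\ne0$ be its column
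of coefficients. The coefficient of $\mu^{2}$ in $v^{*}v$ is $w^{*}w$, which is
nonzero by Lemma~\ref{lem:ranks}(a) over $K$. Clearing denominators, we get
$v^{*}v\neq0$ for every nonzero column over $F$. Hence $\Ker(A^{*}A)=\Ker A$ and
$\Ker(AA^{*})=\Ker A^{*}$, and comparing ranks shows that $A^{*}AZ=A^{*}$ and
$YAA^{*}=A^{*}$ have solutions $Z$ and $Y$. These equations give
$(AZ)^{*}=(AZ)^{*}AZ$ and $(YA)^{*}=YA(YA)^{*}$, so $AZ$ and $YA$ are self-adjoint.
Their adjoints then give $AZA=A=AYA$. The matrix $X=YAZ$ has $AX=AZ$ and $XA=YA$,
and it satisfies \eqref{eq:penrose}.
\end{remark}

\section{The determinantal representation and degrees}
\label{sec:degrees}

The proof in \cite{Sendra2026} produces, along the way, a formula for
$S(A)A^{\dagger}$ and bounds on the degrees of $A^{\dagger}$. Neither is lost on
the present route. One more bordered minor gives the formula for all ranks at once,
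now with the help of a rank factorization and Cauchy--Binet. For $i\in I$ and
$j\in J$, let $\cof(A[I,J];i,j)$ denote the cofactor of $a_{ij}$ in $A[I,J]$.

\begin{proposition}[determinantal representation; {\cite{BBP1990},
\cite[Prop.~16]{Sendra2026}}]
\label{prop:closed}
If $A$ is an $m\times n$ matrix of rank $r\ge1$ over a Moore--Penrose field, then
$S(A)\neq0$ and
\begin{equation}
\label{eq:closed}
  S(A)\,(A^{\dagger})_{ji}
  =\sum_{\substack{|I|=|J|=r\\ I\ni i,\ J\ni j}}
   \varphi\bigl(\det A[I,J]\bigr)\cof\bigl(A[I,J];i,j\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:ranks}(a) for the column of maximal minors gives $S(A)\ne0$. Put
$X=A^{\dagger}$ and write $A^{*}=BC$, where $B$ is $n\times r$, $C$ is $r\times m$,
and both have rank $r$. Cancelling $B$ on the left and $C$ on the right in
\eqref{eq:normal} gives $CAX=C$ and $XAB=B$. With $D=CAB$, the matrix
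\[
  \begin{pmatrix}D&C\\ B&X\end{pmatrix}
  =\begin{pmatrix}CA\\ I_n\end{pmatrix}X\begin{pmatrix}AB&I_m\end{pmatrix}
\]
therefore has rank at most $r$. So \eqref{eq:border} holds with $x=X_{ji}$, with
$c$ the $i$-th column of $C$ and with $b$ the $j$-th row of $B$. Replace the corner
$x$ by $-1$ and use the last row to clear $c$. This gives
\[
  -(1+x)\det D=\det\begin{pmatrix}D&c\\ b&-1\end{pmatrix}=-\det(D+cb).
\]
Since $cb=CE_{ij}B$, where $E_{ij}$ is the $m\times n$ matrix unit, we obtain
\begin{equation}
\label{eq:difference}
  x\det(CAB)=\det\bigl(C(A+E_{ij})B\bigr)-\det(CAB).
\end{equation}
Now $\det B[J,:]\,\det C[:,I]=\det A^{*}[J,I]=\varphi(\det A[I,J])$. Applying
Cauchy--Binet twice, we get for every $m\times n$ matrix $M$
\[
  \det(CMB)=\sum_{|I|=|J|=r}\varphi\bigl(\det A[I,J]\bigr)\det M[I,J].
\]
In particular $\det(CAB)=S(A)$. Adding $E_{ij}$ to $A$ increases $\det A[I,J]$ by
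$\cof(A[I,J];i,j)$ if $i\in I$ and $j\in J$, and leaves it unchanged otherwise. So
\eqref{eq:difference} is \eqref{eq:closed}.
\end{proof}

\begin{corollary}[degree bounds; {\cite[Thm.~17]{Sendra2026}}]
Under the hypotheses of Corollary~\ref{cor:excep}, $S(A)A^{\dagger}$ is a
polynomial matrix of degree at most $(2r-1)\delta$. Consequently
$\den(A^{\dagger})$ divides $S(A)$, and
\[
  \deg\num(A^{\dagger})\le(2r-1)\delta,
  \qquad
  \deg\den(A^{\dagger})\le2r\delta .
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:closed} over $F$. In \eqref{eq:closed} the minors have
degree at most $r\delta$ and the cofactors at most $(r-1)\delta$, and $\varphi$
preserves degrees. As $S(A)$ is a common denominator, $S(A)=h\den(A^{\dagger})$ for
some nonzero $h\in P$, and then $S(A)A^{\dagger}=h\num(A^{\dagger})$. Both bounds
follow.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

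For a polynomial matrix over a Moore--Penrose field, the admissible part of the
exceptional set can be determined without constructing a common denominator of the
pseudoinverse. The bordered minor \eqref{eq:border} excludes poles where the rank
is preserved, and the decomposition $I_n=XA+(I_n-XA)$ forces one where it drops.
That $S(A)$ is in fact a common denominator is needed only for the degree bounds,
and it comes from the same bordering argument.

\begin{thebibliography}{99}
\small\setlength{\itemsep}{1pt}

\bibitem{ArroyoSimental2021}
A.~Arroyo-Rabasa, J.~Simental, An elementary approach to the homological properties
of constant-rank operators, arXiv:2107.05098 (2021).

\bibitem{BBP1990}
R.~B. Bapat, K.~P.~S. Bhaskara Rao, K.~M. Prasad, Generalized inverses over
integral domains, Linear Algebra Appl. 140 (1990) 181--196.

\bibitem{BenIsraelGreville2003}
A.~Ben-Israel, T.~N.~E. Greville, Generalized Inverses: Theory and Applications,
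2nd ed., Springer, New York, 2003.

\bibitem{Decell1965}
H.~P. Decell, Jr., An application of the Cayley--Hamilton theorem to generalized
matrix inversion, SIAM Rev. 7 (1965) 526--528.

\bibitem{FiedlerMarkham1993}
M.~Fiedler, T.~L. Markham, A characterization of the Moore--Penrose inverse, Linear
Algebra Appl. 179 (1993) 129--133.

\bibitem{Gross1999}
J.~Gro{\ss}, Solution to a rank equation, Linear Algebra Appl. 289 (1999) 127--130.

\bibitem{Penrose1955}
R.~Penrose, A generalized inverse for matrices, Proc. Cambridge Philos. Soc. 51
(1955) 406--413.

\bibitem{PrasadBapat1992}
K.~M. Prasad, R.~B. Bapat, The generalized Moore--Penrose inverse, Linear Algebra
Appl. 165 (1992) 59--69.

\bibitem{Saigo2026}
H.~Saigo, Limits of generalized magnitudes of dissimilarity spaces,
arXiv:2611.06960 (2026).

\bibitem{Sendra2026}
J.~Sendra, Effective computation of Moore--Penrose inverses over fields of rational
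functions by specializations, arXiv:2610.08676 (2026).

\bibitem{SendraSendra2017}
J.~R. Sendra, J.~Sendra, Computation of Moore--Penrose generalized inverses of
matrices with meromorphic function entries, Appl. Math. Comput. 313 (2017)
355--366.

\bibitem{Sontag1980}
E.~D. Sontag, On generalized inverses of polynomial and other matrices, IEEE Trans.
Automat. Control 25 (1980) 514--517.

\bibitem{Stewart1969}
G.~W. Stewart, On the continuity of the generalized inverse, SIAM J. Appl. Math. 17
(1969) 33--45.

\bibitem{Tian2000}
Y.~Tian, Rank equalities related to generalized inverses of matrices and their
applications, arXiv:math/0003224 (2000).

\bibitem{Zlobec1970}
S.~Zlobec, An explicit form of the Moore--Penrose inverse of an arbitrary complex
matrix, SIAM Rev. 12 (1970) 132--134.

\end{thebibliography}

\end{document}
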